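# How Many Signals Does Surplus Extraction Need? A Sharp Threshold for Typical Correlated Valuations

Claude

*Autonomous unpublished manuscript*

A seller who can bet with a bidder on an external signal can generically take his entire surplus, provided that the number $m$ of signal values is at least the number $n$ of bidder types. We ask what a typical distribution yields when $m<n$. For a distribution drawn uniformly at random, the optimal Bayesian revenue has a sharp threshold at
$$m=(4+o(1))\,\frac{\ln n}{\ln\ln n}.$$
Above the threshold, the seller extracts all but a vanishing part of the surplus. Below it, she asymptotically gains nothing over a posted price. The same threshold governs random refinements of every fixed distribution with full support. Just above it, almost every type violates the known necessary and sufficient condition for full extraction, so that condition is not even approximately necessary. Ex-post incentive compatible mechanisms, in contrast, gain nothing while $m=o(n)$, and need $m\ge(1-o(1))n$ to approach the full surplus.

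*Key words:* mechanism design; correlated valuations; surplus extraction; scoring rules; phase transitions

## 1. Introduction

Sellers often hold outside information about a buyer, such as a credit rating, an audit, or a rival's bid. By the results of Crémer and McLean (1985, 1988), such information can eliminate the buyer's information rent, because suitable bets on an external signal make every misreport unprofitable. Their condition is usually described as generic. However, that description is correct only when the signal is about as finely grained as the buyer's own information, and a rating or an audit is usually much coarser.

Albert, Conitzer, Lopomo, and Stone (henceforth ACLS) characterize full extraction for signals of any size. Under Bayesian incentive compatibility, it is possible exactly when the bidder's valuation is a concave function of his belief about the signal. Under ex-post incentive compatibility, the function must be linear. They also simulate random distributions with 30 types (their Figure 2a). The Bayesian optimum is indistinguishable from the full surplus with 10 signal values, while the ex-post optimum needs all 30. This suggests a question that the characterization does not answer: *how many signal values does a typical distribution need before the seller obtains nearly everything, and how many before she obtains anything?*

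Our main contribution is to show that, for Bayesian mechanisms, these two numbers agree asymptotically. Revenue is governed by the single quantity
$$\kappa=\sqrt m\;n^{-2/m}. \tag{1}$$
Draw the joint distribution uniformly at random, and let the valuations be evenly spaced in $(0,1]$. The optimal revenue converges to the full surplus if and only if $\kappa\to\infty$, and to the posted price revenue if and only if $\kappa\to0$. The transition is therefore at $m^m\approx n^4$. More generally, take any fixed distribution with full support and split its types and signals at random into finer ones. The added detail is worthless to the seller when $\kappa\to0$, and gives her the whole surplus when $\kappa\to\infty$.

The two factors in (1) have simple meanings. Suppose the seller charges a quadratic scoring rule on the belief that goes with the bidder's report. On a suitable scale, a misreport costs about $n^{-2/m}$, the squared distance to the nearest other belief. A truthful bidder's expected score is almost the same for all types, since it is an average of $m$ nearly independent terms. The seller can take back the common part with a flat fee, and she loses only on fluctuations of order $1/\sqrt m$. The harder half of the paper shows that when this mechanism fails, so does every other one, even with unbounded payments and signal-dependent allocations.

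We obtain two further results. First, nearly full extraction is possible well inside the range where the concavity condition fails for almost every type. Second, the threshold for ex-post incentive compatibility is linear in $n$. ACLS exhibit a gap between the two incentive notions on a specially constructed distribution. Our results show that a gap is present for almost all distributions whenever $\kappa\to\infty$ and $m=o(n)$.

### 1.1. Related Work

The model of one agent and a verifiable signal appears in Riordan and Sappington (1988) and McAfee and Reny (1992). Whether full extraction is generic has been studied at length for large type spaces (Heifetz and Neeman 2006, Chen and Xiong 2013, Gizatulina and Hellwig 2017). That literature asks whether extraction, or its failure, is exceptional. We study finite spaces in which both have positive measure, and we compute the typical revenue. Work on samples (Fu et al. 2014, Yang and Bei 2021, and ACLS) concerns a seller who does not know the distribution. Here she knows it.

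The best bound for our question that we can derive from earlier work comes from random polytopes. Frieze, Pegden, and Tkocz (2020, Theorem 1.7) show that the convex hull of $e^{(\gamma-\epsilon)m}$ uniform points in the simplex has vanishing relative volume, where $\gamma\approx0.577$ is Euler's constant. Hence, for $m\ge1.74\ln n$, almost every belief lies outside the hull of the others, and the bets of Crémer and McLean extract nearly everything. Their Theorem 1.4 shows that this argument cannot go below order $\ln n$. We improve the bound by a factor of order $\ln\ln n$ and prove a matching converse, including the constant.

Several of our tools are standard. The scoring rule is that of Brier (1950), and scoring rules were used as transfers by Johnson, Pratt, and Zeckhauser (1990). Bounding revenue by weighting incentive constraints is linear programming duality, as in Cai, Devanur, and Weinberg (2016). Its connection with statistically undetectable misreports is studied by Lopomo, Rigotti, and Shannon (2019). The new step is the construction of such weights for random beliefs in high dimension.

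### 1.2. Outline of Paper

Section 2 sets up the model, and Section 3 states the threshold results. Section 4 gives the mechanism that works above the threshold. Section 5 bounds the revenue of all mechanisms below it. Section 6 treats ex-post incentive compatibility, and Section 7 concludes.

## 2. Preliminaries

A seller (she) offers one item to a risk neutral bidder (he). His type is $\theta\in\Theta=\{1,\dots,n\}$, and his valuation is $v(\theta)\in(0,1]$. The external signal is $\omega\in\Omega=\{1,\dots,m\}$. The joint distribution $\pi(\theta,\omega)$ is commonly known, and $\pi(\cdot|\theta)$ is the *belief* of type $\theta$.

A mechanism specifies an allocation probability $p(\theta',\omega)\in[0,1]$ and a payment $x(\theta',\omega)\in\mathbb R$ for each report and signal. Write
$$U(\theta,\theta',\omega)=v(\theta)p(\theta',\omega)-x(\theta',\omega),\qquad U(\theta,\theta')=\sum_\omega\pi(\omega|\theta)U(\theta,\theta',\omega).$$

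**Definition 1 (Incentive Constraints).** A mechanism is *individually rational* (IR) if $U(\theta,\theta)\ge0$ for all $\theta$. It is *Bayesian incentive compatible* (IC) if $U(\theta,\theta)\ge U(\theta,\theta')$ for all $\theta,\theta'$. It is *ex-post IC* if $U(\theta,\theta,\omega)\ge U(\theta,\theta',\omega)$ for all $\theta,\theta',\omega$.

**Definition 2 (Revenue and Surplus).** $R(\pi)$ is the largest expected payment of an IR and Bayesian IC mechanism. $R^{\rm ex}(\pi)$ is the largest expected payment of an IR and ex-post IC mechanism. The *full surplus* is $S(\pi)=\sum_\theta\pi(\theta)v(\theta)$.

We sometimes describe a mechanism as a finite menu of options $(p(\cdot),x(\cdot))$, which always includes the option of walking away. Assigning each type a favorite option gives an IR and Bayesian IC mechanism. Without a signal, a posted price is optimal (Myerson 1981).

**Definition 3 (Random Refinement).** Fix a *base distribution* $\pi^0$ with positive entries on $k$ types and $\ell$ signals, with valuations $v_1,\dots,v_k$. Partition $\Theta$ into classes $G_1,\dots,G_k$ whose sizes differ by at most one. Partition $\Omega$ into blocks $B_1,\dots,B_\ell$ of size $M=m/\ell$. Let the $y_{\theta\omega}$ be independent exponential variables of mean one. For $\theta\in G_i$ and $\omega\in B_b$, set
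$$v(\theta)=v_i,\qquad \pi(\theta,\omega)=\pi^0(i,b)\,y_{\theta\omega}/Y,$$
where $Y$ is the normalizing constant.

**Definition 4 (Uniform Model).** In the *uniform model*, $\pi$ is uniformly distributed over all distributions on $\Theta\times\Omega$, and $v(\theta)=\theta/n$.

In the uniform model, $\pi(\theta,\omega)$ is proportional to $y_{\theta\omega}$. Apart from the valuations, it is therefore a random refinement with $\ell=1$ and $\pi^0$ uniform, for any $k$. Its full surplus tends to $1/2$, and its best posted price revenue tends to $1/4$.

Throughout, $n\to\infty$ and $m$ may depend on $n$. Limits of random quantities, including $o(1)$ terms, are in probability. "W.h.p." means with probability tending to one. The letter $C$ denotes constants that depend at most on $\pi^0$, and $\operatorname{avg}$ denotes an unweighted average.

Write $y_\theta=(y_{\theta\omega})_\omega$. For $\omega\in B_b$ and $\theta\in G_i$, put
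$$f_i(\omega)=\pi^0(i,b)/M,\qquad \bar y_\theta=\sum_\omega f_i(\omega)y_{\theta\omega}.$$
Then
$$\pi(\theta)=\frac MY\,\bar y_\theta,\qquad \mathbb E\,\bar y_\theta^2\le2\pi^0(i)^2,\qquad \frac{|G_i|M}{Y}\to1, \tag{2}$$
where the last statement is the law of large numbers. In particular, $S(\pi)\to S(\pi^0)$ for a random refinement.

We will use two standard facts. The second is the discounting argument usually attributed to Nisan (see Balcan et al. 2008).

**Lemma 1.** *(a) $R(\pi)$ does not decrease when valuations increase.*

*(b) Take any mechanism and $0<\epsilon\le1$, and offer its options as a menu with payments multiplied by $1-\sqrt\epsilon$. Consider a type whose IR and Bayesian IC constraints were violated by at most $\epsilon$. His expected payment falls by at most $2\sqrt\epsilon$.*

The proof is in the Appendix.

## 3. A Sharp Threshold for Bayesian Mechanisms

Recall that $\kappa=\sqrt m\,n^{-2/m}$.

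**Theorem 1 (Threshold for Random Refinements).** *Let $\pi$ be a random refinement of any base distribution $\pi^0$.*

*(a) If $\kappa\to\infty$, then $R(\pi)\to S(\pi^0)$.*

*(b) If $\kappa\to0$, then $R(\pi)\le R(\pi^0)+o(1)$. If also $m\to\infty$, then $R(\pi)\to R(\pi^0)$.*

In the uniform model, both conditions on $\kappa$ are also necessary.

**Theorem 2 (Threshold for the Uniform Model).** *In the uniform model, $R(\pi)\to1/2$ if and only if $\kappa\to\infty$, and $R(\pi)\to1/4$ if and only if $\kappa\to0$.*

Theorem 1 is proved in Sections 4 and 5, and Theorem 2 in the Appendix.

The quantity $\kappa$ increases with $m$. For $m\sim c\ln n/\ln\ln n$ we have $\ln\kappa=(\tfrac12-\tfrac2c+o(1))\ln\ln n$. This locates the threshold.

**Corollary 1.** *Fix $\epsilon>0$. In the uniform model, $R(\pi)\to1/2$ if $m\ge(4+\epsilon)\ln n/\ln\ln n$, and $R(\pi)\to1/4$ if $m\le(4-\epsilon)\ln n/\ln\ln n$.*

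By Theorem 3 of ACLS, full extraction requires a concave function $G$ with $G(\pi(\cdot|\theta))=v(\theta)$ for all $\theta$. One might expect nearly full extraction to require that the valuations be close to their concave envelope, at least on average. This is false.

**Corollary 2.** *In the uniform model, suppose that $\kappa\to\infty$ and $m=o(\ln n)$, and fix $\epsilon>0$. W.h.p., every concave $G$ with $G(\pi(\cdot|\theta))\ge v(\theta)$ for all $\theta$ satisfies $G(\pi(\cdot|\theta))\ge1-\epsilon$ for all but $o(n)$ types. Nevertheless, $S(\pi)-R(\pi)\to0$.*

*Proof.* Theorem 1.4 of Frieze et al. (2020) gives constants $c_0,C_0>0$ with the following property. For large $m$, the convex hull of more than $C_0^m$ independent uniform points in the simplex has expected relative volume at least $1-e^{-c_0\sqrt m}$.

The beliefs are independent and uniform, and $\epsilon n>C_0^m$ for large $n$. So w.h.p. all but $o(n)$ beliefs lie in the hull of the beliefs of the types with $v\ge1-\epsilon$. Concavity gives the first claim, and Theorem 2 gives the second. □

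The next section explains how this can happen. A mixture of high types that imitates a low type must put substantial weight on a few unusual high types, and the seller can afford to leave those few a large rent.

## 4. Extracting the Surplus Above the Threshold

We construct a side bet that is expensive for most types if they lie and nearly fair if they do not.

**Lemma 2.** *Let $\pi$ be a random refinement, and let $\kappa$ be bounded away from zero. There are payments $s(\theta',\omega)$ such that*
$$\sum_\omega\pi(\omega|\theta)s(\theta',\omega)=D(\theta,\theta')-Z(\theta),$$
*where $D\ge0$, $D(\theta,\theta)=0$, and the following hold.*

*(a) Call $\theta$ isolated if $D(\theta,\theta')\ge1$ for all $\theta'\ne\theta$. The isolated types have total probability $1-o(1)$ under $\pi$.*

*(b) For large $n$, $\ \mathbb E\sum_\theta\pi(\theta)Z(\theta)^2\le C/\kappa^2$.*

*Proof.* The hypothesis implies $M\to\infty$. Let $r_{\theta b}$ be the belief of $\theta$ conditional on $\omega\in B_b$. These vectors are independent and uniform on the simplex over $B_b$. They are also independent of the sums $\sum_{\omega\in B_b}y_{\theta\omega}$, and hence of all the probabilities $\pi(\theta,B_b)$.

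For a uniform $r$, the Dirichlet moment formulas give
$$\mathbb E\|r\|^2=\frac2{M+1},\qquad \operatorname{Var}\|r\|^2=\frac{4(M-1)}{(M+1)^2(M+2)(M+3)}\le\frac4{M^3}.$$
Let $\beta=\frac12\min_{i,b}\pi^0(b|i)$ and $\rho=n^{-1/(m-\ell)}/(10\sqrt M)$. For $\omega\in B_b$, define
$$s(\theta',\omega)=\frac1{\beta\rho^2}\Big(\frac2{M+1}+\|r_{\theta'b}\|^2-2r_{\theta'b}(\omega)\Big).$$
The required identity holds with
$$D(\theta,\theta')=\sum_b\frac{\pi(B_b|\theta)}{\beta\rho^2}\|r_{\theta b}-r_{\theta'b}\|^2,\qquad Z(\theta)=\sum_b\frac{\pi(B_b|\theta)}{\beta\rho^2}\Big(\|r_{\theta b}\|^2-\frac2{M+1}\Big).$$

(a) The first $M-1$ coordinates of a uniform $r$ have density at most $(M-1)!\le(M-1)^{M-1}$. A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(5\rho/\sqrt d)^d$. So the probability that some $\theta'\ne\theta$ has $\|r_{\theta b}-r_{\theta'b}\|\le\rho$ in every block is at most
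$$n\,(5\rho\sqrt M)^{m-\ell}=2^{-(m-\ell)}.$$
Also, $\min_b\pi(B_b|\theta)\ge\beta$ with probability $1-o(1)$. Thus each type is isolated with probability $1-o(1)$, uniformly in $\theta$. The claim follows from (2) and the Cauchy–Schwarz inequality.

(b) By Jensen's inequality and independence, the expectation is at most
$$\frac4{\beta^2\rho^4M^3}\le\frac{Cn^{4/(m-\ell)}}m=\frac C{\kappa^2}\Big(\frac m{\kappa^2}\Big)^{\ell/(m-\ell)}.$$
The last factor is at most $1+o(1)$. □

*Proof of Theorem 1(a).* Let $\epsilon=\kappa^{-2/3}$. For each $\theta'$, offer the item with certainty at the price $v(\theta')-\epsilon+s(\theta',\omega)$.

Valuations differ by less than one. So an isolated type with $|Z(\theta)|<\epsilon$ takes his own option and pays $v(\theta)-\epsilon-Z(\theta)$ in expectation. Every type, whatever he chooses, pays at least $-\epsilon-|Z(\theta)|$. Therefore
$$S(\pi)-R(\pi)\le\epsilon+\sum_\theta\pi(\theta)|Z(\theta)|+\pi(|Z|\ge\epsilon)+\pi(\text{not isolated}).$$
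By Lemma 2, the right side has expectation at most $C\kappa^{-2/3}+o(1)$. □

This proof does not use that valuations are constant on classes, so it also applies to the uniform model.

## 5. Bounding Revenue Below the Threshold

We show that the types in any class can jointly imitate the types in any other class, so accurately that no bet detects it. Since payments are unbounded, this imposes two requirements.

- Each imitated belief must be reproduced *exactly* by a mixture of imitators.
- The total weight placed on *each* imitator must be controlled, because a few types may hold all the rent.

We first meet both requirements for a continuum of beliefs, and then pass to $n$ random beliefs.

### 5.1. A Mean-Preserving Random Step

Let $\mu$ be the exponential distribution of mean one, let $\sigma(y)=y/(1+y)$, and fix $\delta\in(0,\frac12]$. A *step* moves $y>0$ to $z=y+u\sigma(y)$, where $u$ is uniform on $[-\delta,\delta]$. Its transition density with respect to $\mu$ is
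$$K(y,z)=\frac{e^z}{2\delta\sigma(y)}\,\mathbf 1\{|z-y|\le\delta\sigma(y)\}.$$
For vectors $y,z\in(0,\infty)^m$, let $K(y,z)=\prod_\omega K(y_\omega,z_\omega)$. In either case, define
$$(L\phi)(z)=\mathbb E_y\big[\phi(y)K(y,z)\big],$$
where the coordinates of $y$ are independent with law $\mu$. If $\phi$ is the density of some mass before the step, then $L\phi$ is its density afterwards.

**Lemma 3.** *In one coordinate, let $h=\delta^{-2}\ln(L1)$. There is an absolute constant $C$ such that $|h|\le C$, $\ \mathbb E_\mu h\le0$, and*
$$L(e^{-th})\le\exp\big(-th+\delta^2h+Ct\delta^2\big)\qquad\text{for }0\le t\le2.$$

The proof, a Taylor expansion, is in the Appendix. The next lemma is the source of the factor $\sqrt m$ in (1). It says that when $\delta^2\sqrt m$ is small, almost all of the mass can take a step without piling up anywhere.

**Lemma 4.** *Let $T\ge1$ and $\tau=\delta^2\sqrt m$. There is a function $\psi:(0,\infty)^m\to[0,1]$ such that:*

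*(a) $\mathbb E[1-\psi]\le C/T$;*

*(b) $K(y,z)\le(e^{T+1}/\delta)^m$ whenever $\psi(y)>0$;*

*(c) $L\psi\le\psi+\eta_T(\tau)$ everywhere, where $\eta_T$ is a continuous function that depends only on $T$ and has $\eta_T(0)=0$.*

*Proof.* We take $\psi$ to be the product of two cutoffs.

For the first cutoff, define
$$H(y)=\frac1{\sqrt m}\sum_\omega h(y_\omega),\qquad \Lambda=e^{(1+\tau)(T-H)},\qquad\psi_1=\min(1,\Lambda).$$
The operator $L$ acts on product functions one coordinate at a time, so $L1=e^{\tau H}$. Lemma 3 with $t=(1+\tau)/\sqrt m\le2$ gives
$$L\Lambda\le\Lambda\, e^{\tau H+C\tau(1+\tau)}.$$
Put $a=\tau T+C\tau(1+\tau)$ and $w=(H-T)^+$, so that $\psi_1=e^{-(1+\tau)w}$. Since $L$ is monotone,
$$L\psi_1\le\min(L1,L\Lambda)\le\psi_1e^{\tau H+C\tau(1+\tau)}\le e^{a-w}.$$
Hence
$$L\psi_1-\psi_1\le e^{-w}(e^a-e^{-\tau w})\le e^a-1+\tau. \tag{3}$$

For the second cutoff, define
$$Q(y)=\frac1m\sum_\omega\big(y_\omega-\ln\sigma(y_\omega)\big),\qquad\psi_2=\min\big(1,(T+1-Q)^+\big).$$
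A step changes $y_\omega$ by at most $\delta$. It changes $\ln y_\omega$, and therefore $\ln\sigma(y_\omega)$, by at most $2\delta$. So it changes $\psi_2$ by at most $3\delta\le3\sqrt\tau$.

Let $\psi=\psi_1\psi_2$. By (3) and $L\psi_1\le e^a$,
$$L\psi\le(\psi_2+3\sqrt\tau)\,L\psi_1\le\psi+e^a-1+\tau+3\sqrt\tau\,e^a,$$
which is (c).

If $\psi(y)>0$, then $Q(y)<T+1$, and $K(y,z)\le(e^{Q(y)+\delta}/2\delta)^m$ gives (b).

Finally, $\psi=1$ unless $H>T$ or $Q>T$. The variable $H$ has nonpositive mean and bounded variance, and $Q\ge0$ has bounded mean. The inequalities of Chebyshev and Markov give (a). □

### 5.2. Undetectable Imitation

A step of size $\delta$ reaches other types once $\delta$ is a large multiple of $n^{-1/m}$. For this choice, $\tau$ is of order $\kappa$.

**Lemma 5.** *Fix $T\ge1$ and suppose that $\kappa$ is bounded. There are functions $\psi$ as in Lemma 4 and a bounded sequence $\eta=\eta(n)$, tending to zero if $\kappa\to0$, with the following property. W.h.p., for all $i\ne j$ there are weights $\lambda(\theta,\theta')\ge0$ on $G_i\times G_j$ such that*
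$$\operatorname*{avg}_{\theta\in G_i}\lambda(\theta,\theta')\,y_\theta=\psi(y_{\theta'})\,y_{\theta'}\qquad\text{for all }\theta'\in G_j, \tag{4}$$
$$\operatorname*{avg}_{\theta'\in G_j}\lambda(\theta,\theta')\le\psi(y_\theta)+\eta\qquad\text{for all }\theta\in G_i. \tag{5}$$

*Proof.* Since $\kappa$ is bounded, $m=o(\ln n)$. Set $n'=n/(\ln n)^6$ and $\delta=e^{T+1}(n')^{-1/m}$, so that $\delta\to0$. Take $\psi$ from Lemma 4. Then $K(y,z)\le n'$ whenever $\psi(y)>0$.

If $m\ge\ln\ln n$, then $\tau\le e^{2T+14}\kappa$. Otherwise,
$$\tau\le e^{2T+2}\sqrt{\ln\ln n}\,(n')^{-2/\ln\ln n}\to0.$$
So $\eta_T(\tau)$ is bounded, and it tends to zero if $\kappa$ does.

We use the following case of Bernstein's inequality. Consider an average of at least $n/2k$ i.i.d. variables with $|\xi|\le n'$ and $\mathbb E|\xi|=O(1)$, so that the variance of each is $O(n')$. The average is within $\zeta=(\ln n)^{-2}$ of its mean, except with probability $e^{-\Omega(\ln^2n)}$. We apply this to $O(nm^2)$ averages, so w.h.p. all the estimates hold together.

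Condition on $y_{\theta'}$ for some $\theta'\in G_j$. If $\psi(y_{\theta'})=0$, set $\lambda(\cdot,\theta')=0$. Otherwise, for $\theta\in G_i$, let
$$d_\theta=\Big(1,\ \Big(\frac{y_{\theta\omega}-y_{\theta'\omega}}{\delta\,\sigma(y_{\theta'\omega})}\Big)_\omega\Big)\in\mathbb R^{m+1},\qquad\Gamma=\operatorname*{avg}_{\theta\in G_i}K(y_{\theta'},y_\theta)\,d_\theta d_\theta^{\top}.$$
The entries of $d_\theta$ lie in $[-1,1]$ whenever $K(y_{\theta'},y_\theta)>0$. By the definition of a step, $\Gamma$ has mean $\operatorname{diag}(1,\frac13,\dots,\frac13)$. Each entry of $\Gamma$ is within $\zeta$ of its mean.

Let $e_0=(1,0,\dots,0)$. By a Neumann series, the system $\Gamma c=e_0$ has a solution with $\|c-e_0\|_1\le6(m+1)\zeta=o(1)$. Define
$$\lambda(\theta,\theta')=\psi(y_{\theta'})\,K(y_{\theta'},y_\theta)\,(c\cdot d_\theta).$$
Wherever $K>0$, the last factor is $1+o(1)$ uniformly, so $\lambda\ge0$. Moreover,
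$$\operatorname*{avg}_{\theta\in G_i}\lambda(\theta,\theta')\,d_\theta=\psi(y_{\theta'})\,\Gamma c=\psi(y_{\theta'})\,e_0,$$
which implies (4).

For (5), condition on $y_\theta$ instead. The variables $\psi(y_{\theta'})K(y_{\theta'},y_\theta)$, for $\theta'\in G_j$, are i.i.d. in $[0,n']$ with mean $(L\psi)(y_\theta)$. By Lemma 4(c), the left side of (5) is at most
$$(1+o(1))\big(\psi(y_\theta)+\eta_T(\tau)+\zeta\big).$$
So (5) holds with $\eta=\eta_T(\tau)+o(1)$. □

### 5.3. Reduction to the Base Distribution

*Proof of Theorem 1(b).* Fix $T$, take $\psi$ and $\lambda$ from Lemma 5, and write $\psi_\theta=\psi(y_\theta)$. Let $(p,x)$ be optimal for $\pi$. For $\theta\in G_i$, define
$$W(\theta,\theta')=\sum_\omega f_i(\omega)y_{\theta\omega}\big(v_ip(\theta',\omega)-x(\theta',\omega)\big)=\bar y_\theta\, U(\theta,\theta').$$
Let $W(\theta)=W(\theta,\theta)\ge0$, and let $A(\theta)=v_i\sum_\omega f_i(\omega)y_{\theta\omega}p(\theta,\omega)\in[0,\bar y_\theta]$.

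Revenue is nonnegative and surplus is at most one, so the expected rent is at most one. By (2), w.h.p. $\operatorname{avg}_{G_i}W\le2$ for every $i$, and
$$R(\pi)=\sum_i\operatorname*{avg}_{\theta\in G_i}\big(A(\theta)-W(\theta)\big)+o(1). \tag{6}$$

We average $(p,x)$ into a mechanism for the base distribution. Let
$$P(j,b)=\operatorname*{avg}_{\theta'\in G_j}\ \operatorname*{avg}_{\omega\in B_b}\ \psi_{\theta'}\,y_{\theta'\omega}\,p(\theta',\omega),$$
and define $X(j,b)$ from $x$ in the same way. Put
$$V(i,j)=\sum_b\pi^0(i,b)\big(v_iP(j,b)-X(j,b)\big).$$
This is $\pi^0(i)$ times the utility of base type $i$ from reporting $j$. We have $V(i,i)=\operatorname{avg}_{G_i}\psi_\theta W(\theta)\ge0$, so $(P,X)$ is IR.

Within a class, $W(\theta,\theta')$ is a fixed linear function of $y_\theta$. For $i\ne j$, we apply (4), then Bayesian IC, then (5):
$$V(i,j)=\operatorname*{avg}_{\theta'\in G_j}\operatorname*{avg}_{\theta\in G_i}\lambda(\theta,\theta')W(\theta,\theta')\le\operatorname*{avg}_{\theta\in G_i}(\psi_\theta+\eta)W(\theta)\le V(i,i)+2\eta.$$
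So $(P,X)$ violates Bayesian IC by $o(1)$.

Each $P(j,b)$ lies between zero and the average of $y$ over $G_j\times B_b$, which is $1+o(1)$. Dividing $(P,X)$ by a factor $1+o(1)$ therefore makes the allocation feasible. By Lemma 1(b), the revenue of $(P,X)$ under $\pi^0$ satisfies
$$\sum_i\operatorname*{avg}_{\theta\in G_i}\psi_\theta\big(A(\theta)-W(\theta)\big)\le R(\pi^0)+o(1).$$
Compare this with (6), using $A(\theta)-W(\theta)\le\bar y_\theta$:
$$R(\pi)\le R(\pi^0)+\sum_i\operatorname*{avg}_{\theta\in G_i}(1-\psi_\theta)\bar y_\theta+o(1)\le R(\pi^0)+\frac C{\sqrt T}+o(1).$$
The last step uses the law of large numbers, Cauchy–Schwarz, (2), and Lemma 4(a). Since $T$ is arbitrary, the upper bound follows.

Now suppose that $m\to\infty$. Run an optimal mechanism for $\pi^0$ on classes and blocks, and note that its payments are bounded. Fix a small $\epsilon>0$. Types of total probability $1-o(1)$ have block probabilities $\pi(B_b|\theta)$ within $\epsilon$ of those of their base type. For these types, the constraints are violated by $O(\epsilon)$, and expected payments are within $O(\epsilon)$ of the base payments. Lemma 1(b) gives $R(\pi)\ge R(\pi^0)-O(\sqrt\epsilon)-o(1)$. □

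## 6. Ex-Post Incentive Compatible Mechanisms

An ex-post IC mechanism has only one side bet, common to all reports. This changes the threshold from sublogarithmic to linear.

**Theorem 3 (Ex-Post IC).** *Consider the uniform model.*

*(a) If $m=o(n)$, then $R^{\rm ex}(\pi)\to1/4$.*

*(b) For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, if $m\le(1-\alpha)n$, then w.h.p. $R^{\rm ex}(\pi)\le1/2-c_\alpha$.*

For $m\ge n$, the beliefs are almost surely linearly independent, and $R^{\rm ex}=S$ by Crémer and McLean (1985). So the range in (b) cannot be extended to any larger multiple of $n$.

*Proof.* (a) The posted price $1/2$ gives the lower bound. For the upper bound, take an IR and ex-post IC mechanism, and let $c_\omega=-U(1,1,\omega)$. Ex-post IC between types $1$ and $\theta$ gives
$$0\le U(\theta,\theta,\omega)+c_\omega\le v(\theta). \tag{7}$$
We bound the revenue from the payments $x-c$ and from $c$ separately.

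By (7), for each fixed $\omega$, the payments $x(\cdot,\omega)-c_\omega$ define an IC and IR mechanism without a signal. It earns no more than a posted price. Summing over $\omega$, the revenue from $x-c$ is at most
$$\sum_\omega\max_j\frac jn\sum_{\theta\ge j}\pi(\theta,\omega)=\frac14+o(1).$$
The equality uses Doob's inequality, $\mathbb E\max_j|\sum_{\theta\ge j}(y_{\theta\omega}-1)|\le2\sqrt n$.

For $c$, fix $\epsilon\in(0,1)$ and call the types $\theta\le\epsilon n$ *low*. By IR and (7), $y_\theta\cdot(c-\epsilon\mathbf 1)\le0$ for every low type. Let $z$ be the average of $y_\theta$ over the other types. We claim that w.h.p. $z$ lies in the cone generated by the low vectors. Given the claim, $\sum_\theta y_\theta\cdot(c-\epsilon\mathbf 1)\le0$, so $c$ earns at most $\epsilon$, and (a) follows.

To prove the claim, note that $\mathbb E\|z-\mathbf 1\|^2=O(m/n)$, so w.h.p. $\|z-\mathbf 1\|<1/12$. If $z$ is outside the cone, some unit vector $a$ has $a\cdot z>0$ and $a\cdot y_\theta\le0$ for all low $\theta$. In particular, $a\cdot\mathbf 1>-1/12$.

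For a fresh exponential vector $y$, the variable $\xi=a\cdot(y-\mathbf 1)$ has mean $0$, variance $1$, and fourth moment at most $9$. Hölder's inequality gives $\mathbb E\xi^+\ge1/6$, and Cauchy–Schwarz then gives $\Pr(\xi>1/12)\ge1/144$. Thus the halfspace $\{a\cdot y>0\}$ has measure at least $1/144$ and contains no low vector.

Since $\epsilon n/m\to\infty$, the empirical measures of all halfspaces converge uniformly to their true measures (Vapnik and Chervonenkis 1971). So w.h.p. no such halfspace exists.

(b) Write $q_\theta=\pi(\cdot|\theta)$. We first show that for some $\epsilon=\epsilon(\alpha)>0$, w.h.p.
$$\text{for every }c\in\mathbb R^m,\ \text{at least }\alpha n/2\text{ types have }|v(\theta)-q_\theta\cdot c|>\epsilon. \tag{8}$$

Suppose that the inequalities $|v(\theta)-q_\theta\cdot c|\le\epsilon$ can be met for more than $(1-\alpha/2)n$ types. Almost surely, any $m$ beliefs are linearly independent, so the polyhedron of solutions has a vertex. At this vertex, $q_\theta\cdot c=v(\theta)\pm\epsilon$ for a set $J$ of $m$ types. At least $r=\lceil\alpha n/2\rceil$ further types satisfy their inequalities.

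There are at most $3^n$ choices of $J$ and the signs. Fix one, and condition on the beliefs in $J$, which determines $c$. The remaining variables $q_\theta\cdot c$ are i.i.d. Since the valuations are spaced $1/n$ apart,
$$\sum_{\theta\notin J}\Pr\big(|v(\theta)-q_\theta\cdot c|\le\epsilon\big)\le2\epsilon n+1\le3\epsilon n.$$
So $r$ of these independent events occur with probability at most $(3\epsilon n)^r/r!\le(6e\epsilon/\alpha)^r$. For small $\epsilon$ this is below $4^{-n}$, which proves (8).

Now take an IR and ex-post IC mechanism, and put $c_\omega=1-U(n,n,\omega)$. Ex-post IC between $\theta$ and $n$ gives
$$0\le U(\theta,\theta,\omega)-\big(v(\theta)-c_\omega\big)\le1-p(\theta,\omega).$$
Let $\bar p_\theta=q_\theta\cdot p(\theta,\cdot)$. It follows that $|v(\theta)-q_\theta\cdot c|\le U(\theta,\theta)+1-\bar p_\theta$. Therefore the revenue falls short of $S(\pi)$ by
$$\sum_\theta\pi(\theta)\big(U(\theta,\theta)+v(\theta)(1-\bar p_\theta)\big)\ge\sum_\theta\pi(\theta)\,v(\theta)\,|v(\theta)-q_\theta\cdot c|.$$

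At most $\alpha n/8$ types have $v(\theta)<\alpha/8$. A Chernoff bound gives $\Pr(\operatorname{avg}_\omega y_{\theta\omega}\le\alpha/30)\le e\alpha/30$, so w.h.p. at most $\alpha n/8$ types have $\pi(\theta)<\alpha/(50n)$. By (8), at least $\alpha n/4$ types each contribute at least $\alpha^2\epsilon/(400n)$ to the shortfall. Since $S(\pi)\to1/2$, part (b) follows. □

## 7. Conclusion

For a typical distribution with $n$ types, a signal with about $4\ln n/\ln\ln n$ values is enough to remove almost all information rent, and a slightly coarser signal is asymptotically worthless. The threshold lies well below the point at which beliefs become convexly independent. It is set by a different comparison, between the distance to the nearest other belief and the fluctuation of a truthful bidder's score.

Our results are asymptotic, and the convergence is slow. The simulation of ACLS also draws its distributions differently. The theorems therefore account for the shape of their Figure 2a, but they do not predict its numbers.

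Three questions remain open. We have not identified the limiting Bayesian revenue when $\kappa$ tends to a positive constant, or the limiting ex-post revenue when $m/n$ tends to a constant in $(0,1)$. It would also be useful to find the threshold for several bidders, where one bidder's signal is the profile of the others' types.

## Appendix. Additional Proofs

### Additional Proof for Section 2

*Proof of Lemma 1.* (a) Offer the options of an optimal mechanism as a menu. Types whose valuation is unchanged keep their options. Suppose that a type's valuation rises from $v$ to $v'$, and that he moves from expected allocation and payment $(a_0,t_0)$ to $(a_1,t_1)$. Then
$$v'(a_1-a_0)\ge t_1-t_0\ge v(a_1-a_0).$$
This forces $a_1\ge a_0$, and hence $t_1\ge t_0$.

(b) Let $(U_0,t_0)$ be the type's expected utility and payment from his own option, and let $(U_1,t_1)$ be those from the option he now chooses, both at the old prices. His choice implies $U_1+\sqrt\epsilon\,t_1\ge U_0+\sqrt\epsilon\,t_0$. By hypothesis, $U_1\le U_0+\epsilon$. So $t_1\ge t_0-\sqrt\epsilon$. Since $t_0\le1+\epsilon$, he now pays at least
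$$(1-\sqrt\epsilon)(t_0-\sqrt\epsilon)\ge t_0-2\sqrt\epsilon.\qquad\square$$

### Additional Proof for Section 3

*Proof of Theorem 2.* **Sufficiency.** If $\kappa\to\infty$, the proof of Theorem 1(a) applies unchanged.

If $\kappa\to0$, round the valuations up to multiples of $1/k$. By Lemma 1(a), this does not lower $R$. The result is a random refinement of a base distribution with one signal, whose optimal revenue is at most $(k+1)^2/(4k^2)$. Apply Theorem 1(b) and let $k$ grow. The posted price $1/2$ gives the matching lower bound.

For necessity, we may pass to subsequences, so it suffices to treat the following two cases.

**If $\kappa$ is bounded, revenue stays below $1/2$.** Apply Lemma 5 with the four quartiles of the valuations as classes. For an optimal mechanism, define
$$W(\theta)=\operatorname*{avg}_\omega y_{\theta\omega}U(\theta,\theta,\omega),\qquad N(\theta)=\operatorname*{avg}_\omega y_{\theta\omega}\big(1-p(\theta,\omega)\big).$$
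Both are nonnegative. For $\theta\in G_4$ and $\theta'\in G_2$, Bayesian IC gives
$$W(\theta)\ge\operatorname*{avg}_\omega y_{\theta\omega}\Big(\big(v(\theta')+\tfrac14\big)p(\theta',\omega)-x(\theta',\omega)\Big).$$
Average this with the weights $\lambda$, and use (4), (5), and $W(\theta')\ge0$:
$$4(1+\eta)\operatorname*{avg}_{G_4}W+\operatorname*{avg}_{G_2}N\ \ge\ \operatorname*{avg}_{\theta'\in G_2}\operatorname*{avg}_\omega\,\psi(y_{\theta'})\,y_{\theta'\omega}.$$
For a large fixed $T$, the right side is at least $1/2$ w.h.p. On the other hand,
$$S-R=(1+o(1))\operatorname*{avg}_\theta\big(W(\theta)+v(\theta)N(\theta)\big)\ge(1-o(1))\Big(\tfrac14\operatorname*{avg}_{G_4}W+\tfrac1{16}\operatorname*{avg}_{G_2}N\Big).$$
So w.h.p. $S-R\ge1/(40(1+\eta))$, and $\eta$ is bounded.

**If $\kappa\ge\kappa_0>0$, expected revenue stays above $1/4$.** We use an idea of Balseiro, Besbes, and Castro (2024): with randomization, a small slack in the IC constraints yields a revenue gain of larger order than the slack. Here the slack is supplied by the bet of Lemma 2. Implied constants may depend on $\kappa_0$.

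Fix a small $w>0$. Let $\phi$ be the distribution function of the uniform law on $[\frac12-w,\frac12+w]$, and let $u(v)=\int_0^v\phi$. Associate with the valuation $v$ the allocation probability $\phi(v+w^2)$ and the price
$$t(v)=v\,\phi(v+w^2)-u(v)\in[0,1].$$
Direct integration gives $\int_0^1t=\frac14+\frac{w^2}6-\frac{w^4}2$. Since $\phi$ is nondecreasing with slope at most $1/(2w)$, the gain to $v$ from reporting $v'$ is
$$\int_{v'}^v\big(\phi(v'+w^2)-\phi(z)\big)\,dz\le w^3/4.$$

Offer these allocations at the prices $t(v(\theta'))-w^{7/3}+w^3s(\theta',\omega)$. An isolated type prefers his own option to that of every other type. He walks away only if $w^3|Z(\theta)|\ge w^{7/3}+u(v(\theta))$. Every type pays at least $-w^{7/3}-w^3|Z(\theta)|$.

By Lemma 2(b) and symmetry, $\mathbb E[\pi(\theta)Z(\theta)^2]=O(1/n)$ for each $\theta$. We bound the prices $t(v)$ lost to walking away in three ranges.

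- If $v\le\frac12-2w$, then $t(v)=0$ and nothing is lost.
- If $\frac12-2w<v<\frac12+w$, walking away requires $|Z|\ge w^{-2/3}$. Such types have expected mass $O(w\cdot w^{4/3})$.
- If $v\ge\frac12+w$, then $u(v)\ge w$, and walking away requires $|Z|\ge w^{-2}$. Such types have expected mass $O(w^4)$.

Hence $\mathbb E R\ge\frac14+\frac{w^2}6-O(w^{7/3})-o(1)$. For small $w$, this exceeds $1/4$ by a constant. Since $0\le R\le1$, the revenue cannot converge to $1/4$ in probability. □

### Additional Proof for Section 5

*Proof of Lemma 3.* For $|u|\le\frac12$, the map $y\mapsto y+u\sigma(y)$ is a bijection of $(0,\infty)$ with derivative at least $\frac12$. Let $g_u(z)$ be its inverse. Then
$$\partial_zg=\frac1{1+u\sigma'(g)},\qquad\partial_ug=\frac{-\sigma(g)}{1+u\sigma'(g)}.$$
Substituting $y=g_u(z)$ in the definition of $L$ gives
$$(L\phi)(z)=\mathbb E_u\big[\phi(g_u(z))\,J_u(z)\big],\qquad J_u(z)=\frac{e^{u\sigma(g_u(z))}}{1+u\sigma'(g_u(z))},$$
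where $u$ is uniform on $[-\delta,\delta]$.

The function $\sigma$ and each of its derivatives are bounded on $(0,\infty)$. So each partial derivative of $g$ and of $J$ of positive order is bounded for $|u|\le\frac12$ and $z>0$. Also $J_0=1$, and $J$ lies between two positive constants. The same bounds then hold for $L1$.

Since $\mathbb Eu=0$, Taylor's formula gives
$$(L1)(z)=1+\mathbb E_u\Big[u^2\int_0^1(1-a)\,(\partial_u^2J)_{au}(z)\,da\Big].$$
Thus $L1-1$ and its first two derivatives in $z$ are $O(\delta^2)$. It follows that $h$, $h'$, and $h''$ are bounded uniformly in $\delta$. Since $\mathbb E_\mu L1=1$, Jensen's inequality gives $\mathbb E_\mu h\le0$.

Finally,
$$e^{th(z)}L(e^{-th})(z)-(L1)(z)=\mathbb E_u\Big[J_u(z)\big(e^{-t(h(g_u(z))-h(z))}-1\big)\Big].$$
The expression in brackets vanishes at $u=0$, and for $0\le t\le2$ its second derivative in $u$ is $O(t)$. Its mean is therefore $O(t\delta^2)$. Since $L1=e^{\delta^2h}$ is bounded below,
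$$L(e^{-th})\le e^{-th+\delta^2h}\,(1+Ct\delta^2),$$
which proves the lemma. □
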